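# A Short Proof of the Approximate Karush–Kuhn–Tucker Condition in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short and self-contained proof of a theorem of Giorgi, Jiménez and Novo on continuously differentiable multiobjective problems in finite dimensions, with finitely many equality and inequality constraints. The theorem says that a local weak efficient solution satisfies the approximate Karush–Kuhn–Tucker condition, with multipliers proportional to the constraint violations and with an upper bound on the Lagrangian of each objective. No constraint qualification is assumed. The proof uses neither subdifferentials nor a convergence analysis of penalized minimizers. It gives the upper bound exactly as stated, whereas the earlier quadratic penalty proofs give it with a factor 1/2 in front of the constraint terms. An example shows that the stated coefficient cannot be increased.

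**Keywords** Approximate optimality conditions · Sequential optimality conditions · Penalty functions · Vector optimization problems

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

A solution of a constrained optimization problem may fail to satisfy the Karush–Kuhn–Tucker (KKT) conditions when no constraint qualification holds. For continuously differentiable data, however, it is always the limit of points that satisfy them approximately.

In scalar optimization, this is usually shown by adding a quadratic penalty and a proximal term to the objective. The technique appears in McShane [1] and was developed by Bertsekas and Ozdaglar [2]. For sequential optimality conditions, see Andreani, Martínez and Svaiter [3], Andreani, Haeser and Martínez [4] and Haeser and Schuverdt [5]. An elementary exposition is given by Haeser and Santos [6].

Giorgi, Jiménez and Novo [7] introduced the approximate KKT (AKKT) condition for continuously differentiable multiobjective problems. Their main result [7, Theorem 3.1] states that it holds at every local weak efficient solution, with sequences having two further properties, (E1) and (E2) below. Their proof combines the quadratic penalty with a max-type scalarization and the calculus of the Clarke subdifferential. Tuyen, Yao and Wen [8] treated locally Lipschitz data along the same lines with the Mordukhovich subdifferential, obtaining (E2) with a factor 1/2. Tuyen, Xiao and Son [9] deduced a variant for cone constraints, without (E1) and (E2), from a result of Mordukhovich and Nghia [10].

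In this paper we prove the whole of [7, Theorem 3.1] by elementary calculus. We penalize the Euclidean norm of the constraint violation raised to the power $1+\varepsilon$, and minimize over a ball of radius $\varepsilon$. The penalty is differentiable because its exponent exceeds one. The exponent is also so close to one that the multipliers may be divided by it at a cost $O(\varepsilon)$, and after this division the penalty is exactly the constraint part of the Lagrangian.

Several ingredients are borrowed. The proximal term and the idea of making the penalized function positive on a small sphere are McShane's [1], and the scalarization is the one used in [7]. Power penalties are classical [11]. Lemma 2.1 is the usual consequence of Gordan's theorem [12], proved by the minimum norm argument familiar from multiobjective descent methods (see Désidéri [13]). What we have not found in earlier work is the use of an exponent tending to one, followed by the rescaling of the multipliers, to obtain (E2).

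Sect. 2 contains the notation and the only lemma, and the theorem is proved in Sect. 3. In Sect. 4, which is not needed for the proof, we compare the argument with those of [7, 8].

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $\bar B(x^0,\delta)$ for the closed ball with center $x^0$ and radius $\delta$. For $a\in\mathbb R$, let $a_+:=\max\{a,0\}$. For vectors, this operation and the relations $\le$ and $<$ are understood componentwise.

Throughout the paper, $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$ are continuously differentiable, and the problem under study is

$$\text{(MOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\}.$$

A point $x^0\in S$ is a *local weak efficient solution* of (MOP) iff, for some $\delta>0$, no $x\in S\cap\bar B(x^0,\delta)$ satisfies $f(x)<f(x^0)$.

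We measure the violation of the constraints by

$$v(x):=\Big(\sum_{j=1}^m g_j(x)_+^2+\sum_{i=1}^r h_i(x)^2\Big)^{1/2}.$$

The function $v$ is continuous and vanishes exactly on $S$. Since $t\mapsto t_+^2$ has derivative $2t_+$, the function $v^2$ is differentiable.

**Lemma 2.1** *Let $F_1,\dots,F_p:\mathbb R^n\to\mathbb R$ be differentiable at a local minimizer $z$ of $\max_l F_l$. Then there is $\lambda\in\mathbb R^p_+$ with $\sum_{l=1}^p\lambda_l=1$ and $\sum_{l=1}^p\lambda_l\nabla F_l(z)=0$.*

*Proof* Let $d$ be a point of least norm in the convex hull of $\nabla F_1(z),\dots,\nabla F_p(z)$, which is compact. For each $l$, the function $t\mapsto\|d+t(\nabla F_l(z)-d)\|^2$ attains its minimum on $[0,1]$ at $0$, so $\langle\nabla F_l(z),d\rangle\ge\|d\|^2$. If $d\neq0$, then $F_l(z-td)<F_l(z)$ for all $l$ and all small $t>0$, contrary to the minimality of $z$. Hence $d=0$. $\square$

## 3 Necessity of the Approximate KKT Condition

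The following definition and theorem are due to Giorgi, Jiménez and Novo [7, Definition 3.1 and Theorem 3.1].

**Definition 3.1** A point $x^0\in S$ satisfies the *AKKT condition* for (MOP) iff there are sequences $(x^k)\subset\mathbb R^n$ and $(\lambda^k,\mu^k,\tau^k)\subset\mathbb R^p_+\times\mathbb R^m_+\times\mathbb R^r$ such that

(A0) $x^k\to x^0$,

(A1) $\sum_{l=1}^p\lambda^k_l\nabla f_l(x^k)+\sum_{j=1}^m\mu^k_j\nabla g_j(x^k)+\sum_{i=1}^r\tau^k_i\nabla h_i(x^k)\to0$,

(A2) $\sum_{l=1}^p\lambda^k_l=1$,

(A3) if $g_j(x^0)<0$, then $\mu^k_j=0$ for all large $k$.

**Theorem 3.1** *Let $f$, $g$ and $h$ be continuously differentiable, and let $x^0$ be a local weak efficient solution of (MOP). Then $x^0$ satisfies the AKKT condition with sequences such that, for every $k$,*

(E1) *$\mu^k=b_k\,g(x^k)_+$ and $\tau^k=c_k\,h(x^k)$ for some $b_k,c_k>0$,*

(E2) *$f_l(x^k)-f_l(x^0)+\sum_{j=1}^m\mu^k_jg_j(x^k)+\sum_{i=1}^r\tau^k_ih_i(x^k)\le0$ for $l=1,\dots,p$.*

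*Moreover, one can take $b_k=c_k$.*

*Proof* Take $\delta$ as in the definition of local weak efficiency, and let $L$ be a bound for all the $\|\nabla f_l\|$ on $\bar B(x^0,\delta)$. Fix $k\ge1$, put $\varepsilon:=\delta/k$, and define

$$\phi(x):=\max_{1\le l\le p}\{f_l(x)-f_l(x^0)\}+\|x-x^0\|^2 .$$

First we choose $x^k$. On the compact set $K:=\{x:\|x-x^0\|=\varepsilon,\ \phi(x)\le0\}$ we have $f(x)<f(x^0)$, and therefore $v(x)>0$. So there is $\rho>0$ exceeding all values of the continuous function $-\phi/v^{1+\varepsilon}$ on $K$. Then

$$\psi:=\phi+\rho\,v^{1+\varepsilon}$$

is positive on the whole sphere $\|x-x^0\|=\varepsilon$, while $\psi(x^0)=0$. Hence a minimizer $x^k$ of $\psi$ on $\bar B(x^0,\varepsilon)$ satisfies

$$\|x^k-x^0\|<\varepsilon,\qquad \psi(x^k)\le0. \tag{1}$$

Next we choose the multipliers. Let $b_k=c_k:=\rho\,v(x^k)^{\varepsilon-1}$ if $v(x^k)>0$, and $b_k=c_k:=1$ otherwise. Define $\mu^k$ and $\tau^k$ by (E1), and put $w:=\sum_j\mu^k_j\nabla g_j(x^k)+\sum_i\tau^k_i\nabla h_i(x^k)$. Then

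$$\rho\,v(x^k)^{1+\varepsilon}=\sum_{j=1}^m\mu^k_jg_j(x^k)+\sum_{i=1}^r\tau^k_ih_i(x^k),\qquad \nabla(\rho\,v^{1+\varepsilon})(x^k)=(1+\varepsilon)\,w. \tag{2}$$

Indeed, if $v(x^k)>0$, the first identity is a substitution and the second is the chain rule for $(v^2)^{(1+\varepsilon)/2}$. If $v(x^k)=0$, both read $0=0$, because $v(x)=O(\|x-x^k\|)$ and so $v(x)^{1+\varepsilon}=o(\|x-x^k\|)$.

By the first identity in (2), the inequality $\psi(x^k)\le0$ gives (E2).

Finally, $x^k$ is a local minimizer of $\psi$ by (1), and $\psi$ is the maximum of the functions $f_l-f_l(x^0)+\|\cdot-x^0\|^2+\rho\,v^{1+\varepsilon}$. Lemma 2.1 and (2) give $\lambda^k\in\mathbb R^p_+$ satisfying (A2) such that, with $u:=\sum_l\lambda^k_l\nabla f_l(x^k)$,

$$u+2(x^k-x^0)+(1+\varepsilon)\,w=0 .$$

Consequently,

$$\|u+w\|=\frac{\|\varepsilon u-2(x^k-x^0)\|}{1+\varepsilon}\le(L+2)\,\varepsilon. \tag{3}$$

As $\varepsilon=\delta/k\to0$, (1) gives (A0) and (3) gives (A1). If $g_j(x^0)<0$, then $g_j(x^k)_+=0$ for all large $k$, and (A3) follows from (E1). $\square$

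**Remark 3.1** Some form of Lemma 2.1 is unavoidable. For linear objectives $f_l(x)=\langle a_l,x\rangle$ and no constraints, Theorem 3.1 says that the origin lies in the convex hull of $a_1,\dots,a_p$ whenever the system $\langle a_l,x\rangle<0$, $l=1,\dots,p$, has no solution. This is Gordan's theorem.

## 4 Relations with the Quadratic Penalty Proofs

The proofs in [7, 8] minimize, on one fixed ball, a function of the form

$$\max_{1\le l\le p}\{f_l(x)-f_l(x^0)\}+\tfrac12\|x-x^0\|^2+\rho_k\,v(x)^2,\qquad \rho_k\to\infty. \tag{4}$$

**Remark 4.1** Two parts of those proofs disappear in Sect. 3.

(i) With (4), one takes an accumulation point of the minimizers, proves that it is feasible, and then identifies it with $x^0$. Here $x^k\to x^0$ by construction, and (1) and (3) are explicit estimates valid for every $k$.

(ii) In [7, 8] the multipliers come from the Fermat rule, the sum rule and the maximum rule for a subdifferential. Here Lemma 2.1 takes the place of all three.

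The only added work is the case $v(x^k)=0$ in (2) and the line (3). On the other hand, [8] covers locally Lipschitz data, which we do not treat.

**Remark 4.2** The multipliers obtained by differentiating (4) are $\mu^k=2\rho_kg(x^k)_+$ and $\tau^k=2\rho_kh(x^k)$. Their contribution to (E2) is $2\rho_kv(x^k)^2$, twice the penalty. Comparing the values of (4) at $x^k$ and $x^0$ therefore gives only

$$f_l(x^k)-f_l(x^0)+\theta\Big(\sum_{j=1}^m\mu^k_jg_j(x^k)+\sum_{i=1}^r\tau^k_ih_i(x^k)\Big)\le0 \tag{5}$$

with $\theta=1/2$. This is the form stated in [8, Theorem 3.1], and it suffices for the applications made in [7, Sect. 4]. In the proof of [7, Theorem 3.1], where $\rho_k=k$, the value $\theta=1$ arises because the factor $2$ is omitted from the gradient of the penalty. Sect. 3 shows that the theorem is nevertheless true as stated.

The next example shows that restoring the factor $2$ does not by itself yield (E2), and that $\theta=1$ is the largest possible value.

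**Example 4.1** Consider (MOP) with $n=p=m=1$, no equality constraints, and

$$f(x)=x-2x^2,\qquad g(x)=-x,\qquad x^0=0 .$$

Since $f\ge0$ on $[0,1/2]$, the point $x^0$ is a local solution.

(i) For $\rho_k=k\ge4$, the minimizer of (4) on $[-1/4,1/4]$ is $x^k=-1/(2k-3)$. With the multiplier $\mu^k=kg(x^k)_+$ of [7], the expression in (A1) tends to $1/2$. With $\mu^k=2kg(x^k)_+$, condition (A1) holds but (E2) fails, because

$$f(x^k)-f(x^0)+\mu^kg(x^k)=\frac1{(2k-3)^2}>0 .$$

(ii) Take any sequences satisfying (A0)–(A2) and (E1). Then $1-4x^k-\mu^k\to0$, so $\mu^k\to1$, and (E1) forces $x^k<0$ for large $k$. For these $k$, inequality (5) is equivalent to $1-2x^k-\theta\mu^k\ge0$. Letting $k\to\infty$, we get $\theta\le1$.

## 5 Conclusions

For continuously differentiable multiobjective problems in finite dimensions, the necessity of the AKKT condition, together with (E1) and (E2), follows from one minimization on a small ball and an elementary lemma on convex hulls. The exponent $1+\varepsilon$ keeps the penalty differentiable and gives (E2) with the optimal coefficient. The construction also gives $b_k=c_k$, which is the hypothesis under which the enhanced Fritz John conditions are derived in [7, Theorem 4.1].
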